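\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\Hc}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbf G}
\newcommand{\X}{\mathbf X}
\newcommand{\hs}{h^\star}
\newcommand{\hms}{\hat h_{\mathrm{MS}}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Error Bound for the ``Multi-Slice'' Projector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error bound of Herzet, Diallo and H\'eas for the ``multi-slice'' projector, a Petrov-Galerkin method constrained by the distances to nested subspaces of a Hilbert space. Viewing the method as a projection onto a convex set, we prove in a few lines an inequality with one free parameter. The two branches of the original bound follow by substituting two values of this parameter, the first with a better constant. The only case set aside is a degenerate one in which the original formula is undefined; there the same inequality supplies a replacement.

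\medskip
Nous revenons sur la borne d'erreur de Herzet, Diallo et H\'eas pour le projecteur ``multi-tranches'', une m\'ethode de Petrov-Galerkin contrainte par les distances \`a des sous-espaces embo\^it\'es d'un espace de Hilbert. En y voyant une projection sur un convexe, nous d\'emontrons en quelques lignes une in\'egalit\'e \`a un param\`etre. Deux valeurs de ce param\`etre redonnent les deux branches de la borne initiale, la premi\`ere avec une meilleure constante. Seul est \'ecart\'e un cas d\'eg\'en\'er\'e o\`u la formule initiale n'est pas d\'efinie; la m\^eme in\'egalit\'e y fournit une borne de remplacement.
\end{abstract}

\section{Introduction}

Consider a real Hilbert space $(\Hc,\langle\cdot,\cdot\rangle)$, a linear form $b$ on $\Hc$, and a bilinear form $a$ which is continuous in its first argument. The goal is to approximate an element $\hs\in\Hc$ satisfying
\begin{equation}\label{eq:var}
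a(\hs,h)=b(h)\qquad\forall h\in\Hc .
\end{equation}
A Petrov-Galerkin method searches an $n$-dimensional subspace $V_n$ and tests \eqref{eq:var} against orthonormal vectors $z_1,\dots,z_m$. In model-order reduction, $V_n$ is often the last term of a chain
\[
\{0\}=V_0\subset V_1\subset\dots\subset V_n,\qquad \dim V_k=k,
\]
which comes with known accuracies:
\begin{equation}\label{eq:prior}
\dist(\hs,V_k)\le\hat\epsilon_k,\qquad k=0,\dots,n .
\end{equation}
The ``multi-slice'' projector requires the approximation to obey the same inequalities. It is defined by
\begin{equation}\label{eq:ms}
\begin{gathered}
\hms\in\operatorname*{arg\,min}_{h\in\Kc}\ \sum_{j=1}^m\bigl(b(z_j)-a(h,z_j)\bigr)^2,\\
\Kc=\{h\in V_n:\ \dist(h,V_k)\le\hat\epsilon_k\ \text{ for } k=0,\dots,n\}.
\end{gathered}
\end{equation}

Priors of the form \eqref{eq:prior} were studied by Binev \textit{et al.}~\cite{BCDDPW} in data assimilation. In \cite[Theorem~2]{HDH}, Herzet, Diallo and H\'eas bounded the error of \eqref{eq:ms}.\footnote{The decoder is also the subject of the later article \cite{HD}, whose text was not available to us. Our comparisons refer to \cite{HDH}.} They diagonalize the cost with two rotated families of vectors, use a sublevel set to place the $V_n$-component of the error in an ellipsoid, and maximize the norm over the intersection of this ellipsoid with a box. For the value of the maximum, they refer to optimality conditions and to \cite[Section~3.1]{BCDDPW}.

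In this note we reach their bound without expanding the cost and without solving a maximization problem. We keep two ingredients of \cite{HDH}: the comparison of $\hms$ with the orthogonal projection of $\hs$ onto $V_n$, and the coordinate bounds along singular vectors, which go back to \cite{BCDDPW}. Two classical tools replace the rest. The first is the projection onto a convex set, which yields existence, uniqueness and stability at once. This view of constrained least squares is standard, see \textit{e.g.}~\cite{Cha}, and convexity is used in \cite{GMMT} to prove the stability of a related estimator. The second is a Lagrange multiplier, as in the dual of the continuous knapsack problem of \cite{Dan}; see \cite{FL} for multipliers in optimal recovery. Together they give Theorem~\ref{th:new} below, which implies the bound of \cite{HDH} whenever the latter is defined.

\section{Performance guarantees}

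We recall the result of \cite{HDH} in Theorem~\ref{th:old}, state our inequality in Theorem~\ref{th:new}, and then compare them on two examples.

Some notation is needed. Let $v_1,\dots,v_n$ be orthonormal vectors such that $V_k=\operatorname{span}(v_1,\dots,v_k)$ for every $k$.\footnote{This is the basis used in the proof in \cite{HDH}, see equation (38) there.} Define $A:\Hc\to\R^m$ by $Ah=(a(h,z_i))_{i=1}^m$, where $\R^m$ has its Euclidean norm. The restriction of $A$ to $V_n$ has matrix $\G=[a(v_j,z_i)]_{i,j}$, and we write $\gamma$ for the operator norm of the restriction of $A$ to $V_n^\perp$. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the singular values of $\G$ and $\X=[x_{kj}]$ an orthogonal matrix of right singular vectors, so that
\begin{equation}\label{eq:svd}
\G^{\mathrm T}\G=\X\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)\,\X^{\mathrm T}.
\end{equation}
Finally, put $t_+=\max(t,0)$ and
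\[
\epsilon_k=\dist(\hs,V_k),\qquad
\delta_j=\sum_{k=1}^n|x_{kj}|\,(\epsilon_{k-1}+\hat\epsilon_{k-1}).
\]

\begin{theorem}[Herzet, Diallo, H\'eas]\label{th:old}
Assume \eqref{eq:var} and \eqref{eq:prior}, and that $\sigma_n$ and $\gamma\epsilon_n$ are not both zero. Every solution of \eqref{eq:ms} satisfies
\begin{equation}\label{eq:old}
\|\hs-\hms\|^2\le
\begin{cases}
\epsilon_n^2+\rho\,\delta_\ell^2+\sum_{j>\ell}\delta_j^2
 &\text{if }\sum_{j=1}^n\sigma_j^2\delta_j^2\ge4\gamma^2\epsilon_n^2,\\[1mm]
\epsilon_n^2+\sum_{j=1}^n\delta_j^2&\text{otherwise.}
\end{cases}
\end{equation}
In the first branch, $\ell\in\{1,\dots,n\}$ is the largest index with $\sum_{j\ge\ell}\sigma_j^2\delta_j^2\ge4\gamma^2\epsilon_n^2$, and $\rho\in[0,1]$ solves
\begin{equation}\label{eq:rho}
\rho\,\sigma_\ell^2\delta_\ell^2+\sum_{j>\ell}\sigma_j^2\delta_j^2=4\gamma^2\epsilon_n^2 .
\end{equation}
If $\sigma_n>0$, problem \eqref{eq:ms} has exactly one solution.
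\end{theorem}

The case $\sigma_n=\gamma\epsilon_n=0$ is not singled out in \cite{HDH}, but it has to be. Equation \eqref{eq:rho} then reads $0=0$ and does not define $\rho$, and Example~\ref{ex:deg} shows that \eqref{eq:old} can fail for every $\rho\in[0,1]$. The next statement needs no such exception.

\begin{theorem}\label{th:new}
Assume \eqref{eq:var} and \eqref{eq:prior}. Problem \eqref{eq:ms} has a solution, which is unique if $\sigma_n>0$. For every solution and every $\lambda\ge0$,
\begin{equation}\label{eq:new}
\|\hs-\hms\|^2\le(1+\lambda\gamma^2)\,\epsilon_n^2+\sum_{j=1}^n(1-\lambda\sigma_j^2)_+\,\delta_j^2 .
\end{equation}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. When $\sigma_n=\gamma\epsilon_n=0$, letting $\lambda\to\infty$ in \eqref{eq:new} gives
\[
\|\hs-\hms\|^2\le\epsilon_n^2+\sum_{j:\,\sigma_j=0}\delta_j^2 .
\]
If $\sigma_n$ is the only vanishing singular value, this is \eqref{eq:old} with $\rho=1$.

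In the following examples, $\Hc$ is a Euclidean space with canonical basis $(e_i)$, the form $a$ is the inner product, and $b=\langle\hs,\cdot\rangle$. They play no role in the proofs.

\begin{example}
Inequality \eqref{eq:new} can be an equality. Take $\Hc=\R^2$, $n=m=1$, $0<\theta<\pi/2$, and
\[
v_1=e_1,\quad z_1=(\sin\theta,\cos\theta),\quad \hs=e_2,\quad
\hat\epsilon_0=1+2\cot\theta,\quad\hat\epsilon_1=1 .
\]
Then $\sigma_1=\sin\theta$, $\gamma=\cos\theta$ and $\epsilon_1=1$. The cost vanishes at the feasible point $\hms=(\cot\theta)\,e_1$. The squared error is therefore $1+\cot^2\theta$, which is the right-hand side of \eqref{eq:new} for $\lambda=\sigma_1^{-2}$. The right-hand side of \eqref{eq:old} is $1+4\cot^2\theta$.
\end{example}

\begin{example}\label{ex:deg}
The exception in Theorem~\ref{th:old} cannot be dropped. Take $\Hc=\R^4$, $n=m=2$, $v_j=e_j$, $z_j=e_{j+2}$, $\hs=e_1$ and $\hat\epsilon_0=\hat\epsilon_1=\hat\epsilon_2=1$. Then $\G=0$ and $\epsilon_1=\epsilon_2=0$. With $\X=\mathbf I$ we get $\ell=2$ and $\delta_2=1$, so the right-hand side of \eqref{eq:old} is $\rho\le1$. However, the cost vanishes on all of $\Kc$, and the solution $\hms=-e_1$ has squared error $4$.
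\end{example}

\section{Proof of Theorems \ref{th:old} and \ref{th:new}}\label{sec:proof}

We prove Theorem~\ref{th:new} first and then obtain Theorem~\ref{th:old} by choosing $\lambda$. We use one textbook fact: for a nonempty compact convex set $C\subset\R^m$, each $y\in\R^m$ has a unique nearest point $\Pi(y)\in C$, and the map $\Pi$ is $1$-Lipschitz.\footnote{Nearest points exist by compactness. Let $q,q'\in C$ be nearest to $y,y'$ respectively. Differentiating the squared distances along the segment $[q,q']$ gives $\langle q-y,q-q'\rangle\le0$ and $\langle y'-q',q-q'\rangle\le0$. Adding, $\|q-q'\|^2\le\langle y-y',q-q'\rangle$, so $\|q-q'\|\le\|y-y'\|$. The case $y=y'$ is uniqueness.}

\subsection{Derivation of Theorem \ref{th:new}}

Let $p$ be the orthogonal projection of $\hs$ onto $V_n$. The set $\Kc$ is convex and closed, and it is compact because the constraint $k=0$ reads $\|h\|\le\hat\epsilon_0$. It contains $p$, by \eqref{eq:prior} and because $\|p-u\|\le\|\hs-u\|$ for all $u\in V_n$.

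Let $\Pi$ be the nearest-point map onto $A(\Kc)$. By \eqref{eq:var}, the cost in \eqref{eq:ms} is $\|A\hs-Ah\|^2$. Hence $\hms\in\Kc$ is a solution if and only if
\[
A\hms=\Pi(A\hs).
\]
A solution thus exists. It is unique if $\sigma_n>0$, since $A$ is then injective on $V_n$. Moreover, $\Pi$ fixes $Ap$, so the vector $d=p-\hms$ satisfies
\begin{equation}\label{eq:stab}
\|Ad\|=\|\Pi(Ap)-\Pi(A\hs)\|\le\|A(p-\hs)\|\le\gamma\epsilon_n .
\end{equation}

The coordinates of $d\in V_n$ are $c_k=\langle\hs,v_k\rangle-\langle\hms,v_k\rangle$. As $v_k$ is a unit vector orthogonal to $V_{k-1}$, we have $|c_k|\le\epsilon_{k-1}+\hat\epsilon_{k-1}$. Therefore $\beta=\X^{\mathrm T}c$ satisfies $|\beta_j|\le\delta_j$. Since $Ad=\G c$, identity \eqref{eq:svd} gives
\begin{equation}\label{eq:quad}
\|d\|^2-\lambda\|Ad\|^2=\sum_{j=1}^n(1-\lambda\sigma_j^2)\,\beta_j^2
\le\sum_{j=1}^n(1-\lambda\sigma_j^2)_+\,\delta_j^2 .
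\end{equation}
By Pythagoras' theorem, $\|\hs-\hms\|^2=\epsilon_n^2+\|d\|^2$. Inserting \eqref{eq:quad} and then \eqref{eq:stab} proves \eqref{eq:new}. \qed

\subsection{Choice of $\lambda$}

Existence and uniqueness in Theorem~\ref{th:old} are part of Theorem~\ref{th:new}, and the second branch of \eqref{eq:old} is \eqref{eq:new} with $\lambda=0$.

In the first branch we have $\sigma_\ell>0$. Otherwise $\sigma_n=0$ and $4\gamma^2\epsilon_n^2\le\sum_{j\ge\ell}\sigma_j^2\delta_j^2=0$, which is the excluded case. Take $\lambda=\sigma_\ell^{-2}$. Then $1-\lambda\sigma_j^2$ is nonpositive for $j\le\ell$ and nonnegative for $j>\ell$, so \eqref{eq:new} and \eqref{eq:rho} yield
\begin{align*}
\|\hs-\hms\|^2
&\le\epsilon_n^2+\sum_{j>\ell}\delta_j^2
 +\frac1{\sigma_\ell^2}\Bigl(\gamma^2\epsilon_n^2-\sum_{j>\ell}\sigma_j^2\delta_j^2\Bigr)\\
&=\epsilon_n^2+\sum_{j>\ell}\delta_j^2+\rho\,\delta_\ell^2-\frac{3\gamma^2\epsilon_n^2}{\sigma_\ell^2}.
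\end{align*}
Dropping the last term gives \eqref{eq:old} and completes the proof of Theorem~\ref{th:old}. \qed

\end{document}
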